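# Efficient Distribution Function and Quantile Estimation via Hermite Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Hermite series estimators summarise a data stream by a vector of coefficients, from which any cumulative probability or quantile can be estimated. The known mean squared error bounds for the resulting distribution function estimator are slower than the rate $1/n$ of the empirical distribution function (EDF). We show that this loss is not a property of the estimator. Its random error satisfies a Dvoretzky–Kiefer–Wolfowitz type inequality on the whole real line, for every distribution, simultaneously over all truncation orders $N$ and all choices of location and scale. Over balls of densities of smoothness $r$, the squared uniform risk has exact order $n^{-1}+N^{1/2-r}$. We give a necessary and sufficient condition for asymptotic equivalence with the EDF. A second order expansion shows that, for suitable $N$, the Hermite estimator has strictly smaller pointwise mean squared error than the EDF. We also treat data driven truncation, a one-pass algorithm, exponential weighting and quantiles.

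## 1. Introduction

A summary of a data stream is most useful when it is small, can be updated as observations arrive, and can later be queried at any probability level. It is natural to ask how much accuracy is lost by keeping such a summary in place of the sample. We answer this question for the summary formed by Hermite series coefficients.

Let $X_1,\dots,X_n$ be i.i.d. with cumulative distribution function (CDF) $F$, and with density $f$ when one exists. The benchmark estimator is the EDF,
$$\mathbb F_n(x)=\frac1n\sum_{i=1}^n\mathbf 1\{X_i\le x\}.$$
Its mean squared error (MSE) is $F(x)(1-F(x))/n$, and it obeys the Dvoretzky–Kiefer–Wolfowitz inequality and Donsker's theorem. Giné and Nickl [2, 3] proved exponential inequalities and uniform central limit theorems for integrated kernel and wavelet density estimators. Reiss [9] showed that kernel smoothing can improve on the EDF at second order.

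Stephanou, Varughese and Macdonald [12] introduced the CDF estimator obtained by integrating a Hermite series density estimator with $N+1$ terms. Their main rate result [12, Theorem 2] concerns square integrable densities supported on $[0,\infty)$ with $(x-\frac{d}{dx})^rf\in L_2$ and $E|X|^{2/3}<\infty$. For $N\sim n^{2/(2r+1)}$ it bounds the MSE at $x$ by
$$x\,O\big(n^{-2r/(2r+1)}\big).$$
The proof passes through the density bounds of Greblicki and Pawlak [4].

Stephanou and Varughese [11] later treated the whole line. For $r>2$, under a moment condition, they obtained the MSE bound $O(N^{5/2}/n+N^{2-r})$ and hence the rate $n^{-2(r-2)/(2r+1)}$. Hanebeck and Klar [6] and Hanebeck [5] established asymptotic normality at a fixed point where $f$ is differentiable. To centre at $F(x)$ they require $N^{r-1/2}/n\to\infty$ on the half line and $N^{r-2}/n\to\infty$ on the whole line. These results, collected in [6, Section 4], are the strongest that we know of.

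In this article we improve on them as follows.

* The random error is of order $n^{-1/2}$, with Gaussian tails, uniformly in $x$ and $N$. No assumption on $F$ is needed (Theorem 1).
* On the whole line, the bound $N^{5/2}/n+N^{2-r}$ is replaced by $1/n+N^{1/2-r}$. This holds in the uniform norm, for every $r\ge1$, and both terms are sharp (Theorem 2).
* The estimator is uniformly equivalent to the EDF exactly when its bias is $o(n^{-1/2})$. Data driven choices of $N$ are also covered (Theorem 3).
* Under the hypotheses of [12, Theorem 2], with the same $N$ and without the moment condition, the MSE is $F(x)(1-F(x))/n+o(1/n)$. For $N\ge cn^{1/r}$ it is eventually smaller than that of the EDF at each point where $f(x)>0$ (Theorem 4).

As in [3], the method is to bound the entropy of a class of integrated kernels. The Hermite kernel is neither a convolution kernel nor compactly supported, and its integrals do not have uniformly bounded variation. The main new step is a decomposition of these integrals into a part of bounded variation and an oscillating part with few large oscillations.

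Section 2 gives background. Section 3 defines the estimators and Section 4 their online versions. The results are proved in Section 5, and we conclude in Section 6. The decomposition is derived in Appendix A, the entropy bounds in Appendix B, and the second order limits in Appendix C.

## 2. Background

Throughout, $N,r\ge1$ are integers. In bounds, $C$ and $c$ denote positive constants that may change from line to line and are absolute unless a subscript indicates otherwise. The norm $\|\cdot\|_{BV}$ is the supremum norm plus the total variation.

### 2.1. Hermite Functions

The Hermite functions $h_k(t)=(2^kk!\sqrt\pi)^{-1/2}e^{-t^2/2}H_k(t)$ form an orthonormal basis of $L_2(\mathbb R)$. With $D=d/dt$, they satisfy [13, Section 5.5]
$$h_k''+(2k+1-t^2)h_k=0,\qquad (t+D)h_k=\sqrt{2k}\,h_{k-1},\qquad (t-D)h_k=\sqrt{2k+2}\,h_{k+1}.\tag{1}$$
With $c_N=\sqrt{(N+1)/2}$, the Christoffel–Darboux formula is
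$$K_N(t,y):=\sum_{k=0}^Nh_k(t)h_k(y)=c_N\frac{h_{N+1}(t)h_N(y)-h_N(t)h_{N+1}(y)}{t-y}.\tag{2}$$
Define
$$I_k(x)=\int_{-\infty}^xh_k(t)\,dt,\qquad G_N(x,y)=\int_{-\infty}^xK_N(t,y)\,dt.$$

By (1), the sum $(\partial_t+\partial_y)K_N$ telescopes to $-c_N[h_{N+1}(t)h_N(y)+h_N(t)h_{N+1}(y)]$. This identity is familiar from the work of Tracy and Widom [14]. Integrating it over a quadrant gives
$$G_N(x,y)+G_N(y,x)=-c_N\big[I_{N+1}(x)I_N(y)+I_N(x)I_{N+1}(y)\big].\tag{3}$$

### 2.2. Gauss-Hermite Expansions and Smoothness

For $f\in L_2$ put $a_k=\int fh_k$ and
$$\|f\|_{(r)}^2=\sum_{k\ge0}(k+1)^ra_k^2,\qquad T_N(f)^2=\sum_{k>N}(k+1)^ra_k^2.$$
Let $\mathcal W_r$ be the space on which $\|f\|_{(r)}<\infty$. For $f\in\mathcal W_r$ we have $T_N(f)\to0$.

By (1), $f\in\mathcal W_r$ exactly when $f$ and $(t-D)^rf$ lie in $L_2$. This is the smoothness condition of [4, 11, 12], with derivatives understood as distributions on the whole line. Since $t$ and $D$ are linear combinations of $t\pm D$, (1) also gives the norm equivalence
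$$\|f\|_{(r)}\asymp_r\sum_{j+l\le r}\|t^jf^{(l)}\|_2.\tag{4}$$
In particular, each $f\in\mathcal W_r$ has a bounded, locally absolutely continuous version, which we always use.

## 3. Estimating Distribution Functions and Quantiles

### 3.1. Cumulative Distribution Function

With $\hat a_k=n^{-1}\sum_ih_k(X_i)$, the estimator of [12] is
$$\hat F_N(x)=\sum_{k=0}^N\hat a_kI_k(x)=\frac1n\sum_{i=1}^nG_N(x,X_i).$$
For positive observations, its half line version is $\hat F_N^+(x)=\hat F_N(x)-\hat F_N(0)$, $x\ge0$. Any uniform bound on $\hat F_N-F$ or $\hat F_N-\mathbb F_n$ passes to $\hat F_N^+$ at the cost of a factor of two.

We also allow deterministic weights $w_i$ and a standardisation $\theta=(\mu,\sigma)\in\mathbb R\times(0,\infty)$:
$$\hat F^w_{N,\theta}(x)=\sum_iw_i\,G_N\Big(\frac{x-\mu}\sigma,\frac{X_i-\mu}\sigma\Big).$$
We omit $w$ when $w_i=1/n$ and omit $\theta$ when $\theta=(0,1)$.

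### 3.2. Inverse Cumulative Distribution Function

Let $q(p)=\inf\{x:F(x)\ge p\}$ for $0<p<1$. For a CDF estimator $\hat F$ we use the first crossing
$$\hat q(p)=\inf\{x:\hat F(x)\ge p\},\qquad\inf\emptyset=+\infty.$$
This is nondecreasing in $p$ even when $\hat F$ is not monotone.

## 4. Online Estimation

### 4.1. Static Quantiles

If $N$ grows with $n$, updating $\hat F_N$ requires past observations. This can be avoided by attaching the truncation order to the observation, as in the recursive series density estimators of Rutkowski [10]. Fix deterministic orders $1\le N_1\le N_2\le\cdots$ and proceed as follows.

1. Keep sums $s_0,s_1,\dots$, creating each with value zero when it is first needed.
2. When $X_i$ arrives, add $h_k(X_i)$ to $s_k$ for every $k\le N_i$, and discard $X_i$.
3. After $n$ observations, report
$$\tilde F_n(x)=\frac1n\sum_{k=0}^{N_n}s_kI_k(x)=\frac1n\sum_{i=1}^nG_{N_i}(x,X_i).$$

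The algorithm stores $N_n+1$ sums and does not need to know the length of the stream.

### 4.2. Dynamic Quantiles

The exponentially weighted Gauss-Hermite (EWGH) estimator of [12], based on $X_0,\dots,X_n$, is $\hat F^w_N$ with
$$w_0=(1-\lambda)^n,\qquad w_i=\lambda(1-\lambda)^{n-i}\quad(1\le i\le n),\qquad 0<\lambda<1.\tag{5}$$

## 5. Quality of the Estimates

Write $\Delta_x(y)=G_N(x,y)-\mathbf 1\{y\le x\}$, suppressing the dependence on $N$. Proposition A.3 shows that, for $k\ge1$,
$$\|I_k\|_\infty\le Ck^{-1/4},\qquad |I_k(x)-I_k(0)|\le Ck^{-3/4}\quad(|x|\le\sqrt k),\tag{6}$$
and that
$$\sup_{x,y}|G_N(x,y)|\le C,\qquad|\Delta_x(y)|\le\frac C{1+\sqrt N|x-y|}+\frac C{\sqrt N}\quad(x\in\mathbb R,\ |y|\le\sqrt N).\tag{7}$$

### 5.1. Quality of the Distribution Function Estimate

We begin with the bias. For $X\sim F$ define
$$b_N(F)=\|E\hat F_N-F\|_\infty,\qquad e_N(F)=\sup_xE\frac1{1+\sqrt N|x-X|}+\frac1{\sqrt N}+\Pr(|X|>\sqrt N).$$

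**Proposition 1.** *(a) For every $F$ we have $b_N(F)\le\sup_xE|\Delta_x(X)|\le Ce_N(F)$. If $F$ is continuous, $e_N(F)$ decreases to zero.*

*(b) If $F$ has a density $f\in\mathcal W_r$, then $b_N(F)\le CT_N(f)N^{1/4-r/2}$.*

*(c) If in addition $f$ is supported on $[0,\infty)$, then for $0\le x\le\sqrt N$,*
$$|E\hat F_N^+(x)-F(x)|\le CT_N(f)N^{-1/4-r/2}.$$

*Proof.* Part (a) follows from (7), uniform continuity of a continuous CDF, and
$$E(1+\sqrt N|x-X|)^{-1}\le\Pr(|X-x|\le N^{-1/4})+N^{-1/4}.\tag{8}$$
In (b) and (c) we have $E\hat F_N=\sum_{k\le N}a_kI_k$, which converges to $F$ by (a). Thus $F-E\hat F_N=\sum_{k>N}a_kI_k$. By the Cauchy–Schwarz inequality and (6), the two biases are at most $CT_N(f)$ times $(\sum_{k>N}k^{-r-1/2})^{1/2}$ and $(\sum_{k>N}k^{-r-3/2})^{1/2}$ respectively. ∎

We now control the random error for all values of the tuning parameters at once.

**Theorem 1.** *Suppose the $X_i$ are independent, with arbitrary and possibly different distributions. Let $W^2=\sum_iw_i^2$ and*
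$$S=\sup_{N\ge1}\ \sup_{\theta\in\mathbb R\times(0,\infty)}\big\|\hat F^w_{N,\theta}-E\hat F^w_{N,\theta}\big\|_\infty.$$
*Then*
$$ES^2\le CW^2,\qquad\Pr(S>tW)\le Ce^{-ct^2}\quad(t>0).$$
*For i.i.d. data and any sequence $N(n)\to\infty$, we have $\|\hat F_N-F\|_\infty\to0$ almost surely if and only if $F$ is continuous.*

*Proof.* The inequalities follow by applying Proposition B.2 to the class $\mathcal G$ of Proposition B.1. For $w_i=1/n$ we have $W=n^{-1/2}$, so $S\to0$ almost surely by the Borel–Cantelli lemma. Proposition 1(a) then gives consistency for continuous $F$. Conversely, a uniform limit of the continuous functions $\hat F_N$ is continuous. ∎

From now on the observations are i.i.d., except in Theorem 6.

**Theorem 2.** *Let $L\ge1$. For all $n$ and $N$,*
$$c_r\Big(\frac1n+N^{1/2-r}\Big)\le\sup_fE\|\hat F_N-F\|_\infty^2\le C\Big(\frac1n+L^2N^{1/2-r}\Big),$$
*where the supremum is over all densities on $\mathbb R$ with $\|f\|_{(r)}\le L$. In particular, this risk is $O(1/n)$ if and only if $\liminf N(n)/n^{2/(2r-1)}>0$.*

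*Proof.* The upper bound follows from Theorem 1 and Proposition 1(b).

For the lower bound, let $\phi$ be the standard normal density. It is a multiple of $h_0$, so $\|\phi\|_{(r)}=\|\phi\|_2<0.6$, and $\hat F_N$ is unbiased under $\phi$. For $X\sim\phi$ the variance of $G_N(0,X)$ is positive for each $N$, since $G_N(0,\cdot)$ is a nonzero continuous function vanishing at infinity. This variance tends to $1/4$ by (7). The supremum is therefore at least $c/n$.

Next put $u=G_N(\infty,\cdot)=\sum_{k\le N}I_k(\infty)h_k$. By (4) and (6), $\|tu\|_2\le CN^{3/4}$. Fix a smooth density $g$ supported on $[1,2]$, and let $g_s(t)=g(t/s)/s$. Then
$$\Big|\int ug_s\Big|\le\|tu\|_2\,\|g_s/t\|_2\le CN^{3/4}s^{-3/2}\le\tfrac12$$
if $s$ is a sufficiently large absolute multiple of $\sqrt N$.

By (4), $\|g_s\|_{(r)}\le C_rs^{r-1/2}$. Hence $f=(1-\eta)\phi+\eta g_s$ is a density with $\|f\|_{(r)}\le1$ when $\eta=c_rN^{1/4-r/2}$ and $c_r$ is small. For this density $E\hat F_N(\infty)\le1-\eta/2$, so $b_N(F)\ge\eta/2$. By Jensen's inequality the risk is at least $\eta^2/4$. ∎

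### 5.2. Comparison with the Empirical Distribution Function

We call an estimator $\hat F$ *equivalent to the EDF* if
$$nE\|\hat F-\mathbb F_n\|_\infty^2\to0.$$
In that case Donsker's theorem shows that $\sqrt n(\hat F-F)$ converges weakly, in the uniform norm, to the $F$-Brownian bridge. For continuous $F$, the Cramér–von Mises criterion of [12, Theorems 3 and 4] then satisfies $nE\int(\hat F-F)^2dF\to1/6$.

**Theorem 3.** *(a) Suppose $F$ is continuous and $N=N(n)\to\infty$ is deterministic. Then $\hat F_N$ is equivalent to the EDF if and only if $\sqrt n\,b_N(F)\to0$.*

*(b) Suppose $f\in\mathcal W_r$. Fix $c_0>0$ and a compact set $\Theta\subset\mathbb R\times(0,\infty)$. Let $\hat N\ge c_0n^{2/(2r-1)}$ and $\hat\theta\in\Theta$ be arbitrary measurable functions of the sample. Then $\hat F_{\hat N,\hat\theta}$ is equivalent to the EDF.*

*Proof.* Let $F$ be continuous, $\Theta$ compact and $M_n\to\infty$. Write $F_\theta$ for the CDF of $(X-\mu)/\sigma$. Consider the functions
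$$y\mapsto G_N\Big(\frac{x-\mu}\sigma,\frac{y-\mu}\sigma\Big)-\mathbf 1\{y\le x\},\qquad x\in\mathbb R,\ N\ge M_n,\ \theta\in\Theta.$$
By Proposition B.1 they form a class with property (E) of Appendix B, with a constant independent of $n$. By (7) and Proposition 1(a), their second moments are at most $C\sup_{\theta\in\Theta}e_{M_n}(F_\theta)$. This tends to zero by (8), since the $F_\theta$ are tight and uniformly equicontinuous. Proposition B.2 gives
$$nE\sup_{N\ge M_n,\ \theta\in\Theta}\big\|(\hat F_{N,\theta}-\mathbb F_n)-(E\hat F_{N,\theta}-F)\big\|_\infty^2\to0.\tag{9}$$
Both directions of (a) follow by the triangle inequality.

For (b), let $f_\theta(t)=\sigma f(\mu+\sigma t)$. Translations and dilations act continuously on $L_2$, so (4) shows that $\theta\mapsto f_\theta$ is continuous into $\mathcal W_r$. By compactness, $\sup_{\theta\in\Theta}T_N(f_\theta)\to0$. Take $M_n=\lceil c_0n^{2/(2r-1)}\rceil$. Proposition 1(b) shows that the bias in (9) is $o(n^{-1/2})$, uniformly in $N\ge M_n$ and $\theta\in\Theta$. ∎

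We can also identify the next term of the MSE. Case (a) below is the setting of [12, Theorem 2].

**Theorem 4.** *Suppose $f\in\mathcal W_r$, fix $x$, and consider either of the following cases:*

*(a) $f$ is supported on $[0,\infty)$, $x>0$, $\hat F=\hat F_N^+$ and $s=r+\frac12$;*

*(b) $r\ge2$, $\hat F=\hat F_N$ and $s=r-\frac12$.*

*Then, as $N\to\infty$,*
$$E|\hat F(x)-F(x)|^2=\frac{F(x)(1-F(x))}n-\frac{f(x)+o(1)}{\pi n\sqrt{2N}}+o(N^{-s}),\tag{10}$$
*where the two $o(\cdot)$ terms do not depend on $n$. Consequently, for any $c_0>0$:*

* *if $N\ge c_0n^{1/s}$, the MSE is $F(x)(1-F(x))/n+o(1/n)$;*
* *if $N\ge c_0n^{1/(s-1/2)}$ and $f(x)>0$, the MSE is strictly smaller than that of $\mathbb F_n(x)$ for all large $n$.*

*Proof.* Let $(g,\Delta)=(\mathbf 1_{(0,x]},\Delta_x-\Delta_0)$ in case (a), and $(g,\Delta)=(\mathbf 1_{(-\infty,x]},\Delta_x)$ in case (b). Then $\hat F(x)$ is the sample mean of $(g+\Delta)(X_i)$. By Proposition 1 its bias $\int f\Delta$ is $o(N^{-s/2})$. Since $s\ge3/2$,
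$$n\operatorname{Var}\hat F(x)=F(x)(1-F(x))+\int f\Delta^2+2\int fg\Delta+o(N^{-3/4}).$$
It therefore suffices to prove
$$\sqrt{2N}\int f\Delta^2\to\frac{f(x)}\pi,\qquad\sqrt{2N}\int fg\Delta\to-\frac{f(x)}\pi.\tag{11}$$

In case (a), continuity gives $f(0)=0$, and (11) is immediate from Proposition C.1.

In case (b), $t^2f\in L_2$, so the Cauchy–Schwarz inequality gives $\Pr(|X|>\sqrt N)=O(N^{-3/4})$. Fix $M>|x|$. By (7), $\int_{|y|>M}f\Delta_x^2=O(N^{-3/4})$. The first limit in (11) now follows from Proposition C.1(a).

For the second limit, take a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,x-1]$ and to $1$ on $[x,\infty)$. Then
$$fg=f(1-\chi)+f\chi\mathbf 1_{[x-1,x]}.$$
The first term is a multiple of a density in $\mathcal W_2$, so its integral against $\Delta_x$ is $O(N^{-3/4})$ by Proposition 1(b). Proposition C.1(b) applies to the second term and gives the limit.

This proves (10). The two consequences hold because the stated conditions give $N^{-s}=O(1/n)$ and $N^{-s}=O(n^{-1}N^{-1/2})$ respectively. ∎

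The constant $1/\pi$ also occurs in the integrated error of the sinc kernel CDF estimator [1]. Here $(2N)^{-1/2}$ plays the role of the bandwidth.

**Remark.** Equivalence with the EDF needs neither derivatives nor moments. For any bounded density, Proposition 1(a) gives
$$b_N(F)\le C(1+\|f\|_\infty)\frac{\log(N+1)}{\sqrt N}+C\Pr(|X|>\sqrt N).$$
Consider a power law density proportional to $x^{-\alpha}\mathbf 1\{x\ge x_{\min}\}$, with $\alpha>1$ and $x_{\min}>0$. Its jump excludes it from $\mathcal W_1$. Nevertheless, Theorem 3(a) applies whenever $N/(n\log^2n)\to\infty$ and $N^{\alpha-1}/n\to\infty$, even if the mean is infinite. Such large values of $N$ do not save memory.

### 5.3. Quality of the Online Estimates

**Theorem 5.** *For every $F$ and every schedule $(N_i)$, the one-pass estimator satisfies*
$$\Pr\big(\sqrt n\,\|\tilde F_n-E\tilde F_n\|_\infty>t\big)\le Ce^{-ct^2}\quad(t>0).$$
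*If $f\in\mathcal W_r$ and $N_i\ge c_0i^{2/(2r-1)}$ for some $c_0>0$, then $\tilde F_n$ is equivalent to the EDF.*

*Proof.* For the inequality, apply Proposition B.2 to the independent variables $(N_i,X_i)$ and the class $\mathcal G^*$ of Proposition B.1.

For the equivalence, apply it to the functions $(N,y)\mapsto G_N(x,y)-\mathbf 1\{y\le x\}$. Their averaged second moments are at most $Cn^{-1}\sum_ie_{N_i}(F)$, which tends to zero. Thus
$$nE\|(\tilde F_n-\mathbb F_n)-(E\tilde F_n-F)\|_\infty^2\to0.$$
By Proposition 1(b), $b_{N_i}(F)=o(i^{-1/2})$. Hence $\|E\tilde F_n-F\|_\infty\le n^{-1}\sum_ib_{N_i}(F)=o(n^{-1/2})$. ∎

For $r\ge2$ this gives the first order accuracy of the EDF in one pass, with $O(n^{2/(2r-1)})=o(n)$ stored numbers.

**Theorem 6.** *Suppose $X_0,\dots,X_n$ are independent and the last $m\le n$ of them have CDF $F$. The earlier distributions are arbitrary. Then the EWGH estimator satisfies*
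$$E\|\hat F^w_N-F\|_\infty^2\le C\big[\lambda+(1-\lambda)^{2m}+b_N(F)^2\big].$$

*Proof.* The weights (5) sum to one and satisfy $W^2\le\lambda+(1-\lambda)^{2n}$. The earlier observations carry total weight $(1-\lambda)^m$. By (7), the bias is therefore at most $b_N(F)+C(1-\lambda)^m$. Now apply Theorem 1. ∎

In [12, Theorems 5 and 6] the first two terms carry an additional factor of order $xN^{1/2}$. Theorem 6 shows that $\lambda N^{1/2}$ need not be small.

### 5.4. Quality of the Quantile Estimate

**Theorem 7.** *Let $\hat F$ be any of the whole line estimators above. Then*
$$\sup_{0<p<1}|F(\hat q(p))-p|\le\|\hat F-F\|_\infty.\tag{12}$$
*Suppose now that $F$ has a density with $f\ge d>0$ on $[a,b]$.*

*(a) Let $\bar q(p)$ be the point of $[a,b]$ nearest to $\hat q(p)$. For $\hat F=\hat F_N$,*
$$E\sup_{p:\,q(p)\in[a,b]}|\bar q(p)-q(p)|^2\le\frac C{d^2}\Big[\frac1n+b_N(F)^2\Big].$$

*(b) If $f$ is continuous on $[a,b]$ and $\hat F$ is equivalent to the EDF, then*
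$$\hat q(p)-q(p)=\frac{p-\mathbb F_n(q(p))}{f(q(p))}+o_P(n^{-1/2}),$$
*uniformly for $p$ in compact subsets of $(F(a),F(b))$.*

*Proof.* The function $\hat F$ is continuous and vanishes at $-\infty$. If $\hat q(p)$ is finite, then $\hat F(\hat q(p))=p$, which gives (12). Otherwise $\hat F<p$ everywhere, and letting $x\to\infty$ gives $1-p\le\|\hat F-F\|_\infty$.

If $q(p)\in[a,b]$, then $\bar q(p)$ lies between $q(p)$ and $\hat q(p)$. Therefore
$$d\,|\bar q(p)-q(p)|\le|F(\bar q(p))-p|\le\|\hat F-F\|_\infty.$$
Theorem 1 now gives (a).

In (b), (12) shows that $\hat q=\bar q$ on the given compact set with probability tending to one. Hence $\hat q-q=O_P(n^{-1/2})$ uniformly there. Equivalence with the EDF and asymptotic equicontinuity of the empirical process give, uniformly in $p$,
$$p=\hat F(\hat q(p))=F(\hat q(p))+(\mathbb F_n-F)(q(p))+o_P(n^{-1/2}).$$
Expanding $F$ about $q(p)$, using uniform continuity of $f$ on $[a,b]$, completes the proof. ∎

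In particular, under (b), $\sqrt n(\hat q(p)-q(p))$ is asymptotically normal with the variance $p(1-p)/f(q(p))^2$ of the sample quantile.

## 6. Conclusion

The random error of the Hermite series CDF estimator is bounded by a multiple of $n^{-1/2}$ however many terms are used. To first order, the truncation order therefore trades bias against memory, and Theorem 2 gives the exact order of this trade-off. With enough terms the estimator matches the EDF uniformly and improves on it pointwise at second order. The first order accuracy is retained by a one-pass algorithm and by the associated quantiles.

We have not optimised the absolute constants. Our results allow one data driven standardisation common to the whole sample. They do not cover dependent observations or the running standardisation of [12, Appendix A].

## Appendix A: Oscillation of the Integrated Hermite Kernel

### A.1. Amplitude and Phase

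For $k\ge1$ write $h=h_k$ and set
$$\nu=2k+1,\qquad\kappa=\nu^{1/6},\qquad\tau=\sqrt{\nu-\kappa^2},\qquad J=[-\tau,\tau],$$
$$\rho(t)=\sqrt{\max(\nu-t^2,\kappa^2)},\qquad\zeta(t)=\int_0^t\rho.$$
Note that $\kappa\le\rho\le\sqrt\nu=\kappa^3$. The next proposition is a form of the classical Liouville–Green approximation [8, Chapter 6]. We prove it because we need bounds on the variation of the amplitudes.

**Proposition A.1.** *There are smooth complex functions $B_0,B_1$ on $J$, with $\|B_j\|_{BV}\le C$, such that on $J$,*
$$h=\rho^{-1/2}\operatorname{Re}(B_0e^{i\zeta}),\qquad h'=\rho^{1/2}\operatorname{Re}(B_1e^{i\zeta}).$$
*Moreover,*
$$|h^{(j)}|\le C\rho^{j-1/2}\ \text{ on }\mathbb R\quad(j=0,1,2),\qquad\int_{\mathbb R\setminus J}|h^{(j)}|\le C\kappa^{j-3/2}\quad(j=0,1).\tag{13}$$
*As $k\to\infty$, $|B_0(0)|^2\to2/\pi$, while $B_0-B_0(0)$ and $B_1-iB_0(0)$ tend to zero uniformly on compact sets.*

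*Proof.* On $J$ put $\alpha=\rho^{-1/2}$, $u=h/\alpha$ and $v=\alpha h'-\alpha'h$. By (1), $u'=\rho v$ and $v'=-\rho u-\alpha\alpha''u$. Define
$$B_0=(u-iv)e^{-i\zeta},\qquad B_1=(i+\alpha\alpha')B_0.$$
The stated representations hold, and $B_0'=i\alpha\alpha''ue^{-i\zeta}$.

The function $\alpha$ is even and convex. Thus $|B_0'|\le\alpha\alpha''|B_0|$ and, for $0\le t\le\tau$,
$$\int_0^t\alpha\alpha''\le\alpha(t)\alpha'(t)=\frac t{2\rho(t)^3}\le\frac12.\tag{14}$$
We have $h_{2j}(0)^2=\pi^{-1/2}4^{-j}\binom{2j}j$ and $h_{2j+1}'(0)=\sqrt{4j+2}\,h_{2j}(0)$. By parity and Stirling's formula,
$$|B_0(0)|^2=\nu^{1/2}h(0)^2+\nu^{-1/2}h'(0)^2\to2/\pi.$$
Gronwall's inequality and (14) now bound $\|B_0\|_{BV}$. Since $\alpha\alpha'$ is monotone and bounded by $1/2$ in absolute value, they also bound $\|B_1\|_{BV}$. The limits on compact sets follow because $t/\rho(t)^3\to0$ uniformly there. The pointwise bounds in (13) hold on $J$ by the representations and $h''=-\rho^2h$.

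By parity it remains to treat $t\ge\tau$. Put $\tau_1=\sqrt{\nu+\kappa^2}$, so that $\tau_1-\tau\le2/\kappa$. On $[\tau,\tau_1]$ we have $|h''|\le\kappa^2|h|$. Gronwall's inequality gives $\kappa|h|+|h'|\le C\kappa^{1/2}$ on this interval.

On $[\tau_1,\infty)$ we have $h''=(t^2-\nu)h$ with $t^2-\nu\ge\kappa^2$. A nontrivial solution with a zero there would be unbounded. So $h$ has constant sign, say positive, and is convex and decreasing. Also $(h'+\kappa h)'\ge\kappa(h'+\kappa h)$ and $h'+\kappa h\to0$, which forces $h'+\kappa h\le0$. With $z=\kappa(t-\tau_1)$ we obtain
$$h(t)\le C\kappa^{-1/2}e^{-z},\qquad|h'(t)|\le|h'(\tau_1)|,\qquad\int_{\tau_1}^\infty|h'|=h(\tau_1).$$
Together with $t^2-\nu\le C\kappa^2(1+z)^2$, these give (13). ∎

### A.2. The Decomposition

Call a real function $g$ on $\mathbb R$ *admissible* if, for the phase $\zeta$ belonging to some $k$,
$$g=v+\operatorname{Re}(\beta e^{i\zeta}),\qquad\|v\|_{BV}+\|\beta\|_{BV}\le C,$$
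and if, for every $\varepsilon\in(0,1]$, we have $|\beta|\le\varepsilon$ outside at most $C$ disjoint intervals $U\subset J$, each with $\int_U\rho\le C\varepsilon^{-4}$. The last condition limits the number of oscillations of amplitude greater than $\varepsilon$, independently of $k$.

**Proposition A.2.** *The functions $k^{1/4}I_k$ $(k\ge1)$ and $G_N(\cdot,y)$ $(N\ge1,\ y\in\mathbb R)$ are admissible with a common absolute constant.*

*Proof. Step 1: a criterion.* If $\varphi=\rho\operatorname{Re}(\gamma e^{i\zeta})$ on $[a,x]\subset J$ with $\gamma$ smooth, integration by parts gives
$$\int_a^x\varphi=\operatorname{Re}\Big\{\big[-i\gamma e^{i\zeta}\big]_a^x+i\int_a^x\gamma'e^{i\zeta}\Big\}.\tag{15}$$
Suppose this representation of $\varphi$ holds on a union $J'$ of at most two subintervals of $J$. Suppose also that $\gamma$ is a sum of at most three terms $\xi_jA_j$, where $\|\xi_j\|_{BV}\le C$, $A_j>0$, and $A_j^{-4}$ is a polynomial of degree at most ten on $J'$. Write $A=\sum_jA_j$.

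Each $A_j$ has boundedly many intervals of monotonicity. Hence, for every interval $U\subset J'$,
$$\Big|\int_U\varphi\Big|\le2\|\gamma\|_{BV(U)}\le C\sup_UA.\tag{16}$$
We claim that $x\mapsto\int_{-\infty}^x\varphi$ is admissible provided that
$$\sup_{J'}A+\int_{J'}A^4\rho+\int_{\mathbb R\setminus J'}|\varphi|\le C.\tag{17}$$

Take $\beta=-i\gamma\mathbf 1_{J'}$. By (15), the remainder $v$ has derivative $\operatorname{Re}(i\gamma'e^{i\zeta})$ inside $J'$ and derivative $\varphi$ outside $J'$. It vanishes at $-\infty$ and has at most four bounded jumps. Both BV norms are therefore bounded. Further, $|\beta|\le\varepsilon$ outside $\bigcup_j\{t\in J':A_j(t)>c\varepsilon\}$. This set has boundedly many components, and its $\rho\,dt$-measure is at most $C\varepsilon^{-4}$ by Markov's inequality. The claim follows.

*Step 2: the function $I_k$.* Take $\varphi=\nu^{1/4}h$ and $J'=J$. Then $\gamma=B_0A_0$ with $A_0=\nu^{1/4}\rho^{-3/2}\le1$. On $J$ we have $\nu-t^2\ge\sqrt\nu(\sqrt\nu-|t|)$, and $\sqrt\nu-\tau\ge1/(2\kappa)$. Thus
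$$\int_JA_0^4\rho=\nu\int_J(\nu-t^2)^{-5/2}dt\le2\nu^{-1/4}\int_{1/(2\kappa)}^\infty s^{-5/2}ds\le C.\tag{18}$$
The last term of (17) is bounded by (13).

*Step 3: the kernel near the diagonal.* Take $k=N+1$, fix $y$, and put $R=\rho(y)$ and $\varphi=K_N(\cdot,y)$. Eliminating $h_N$ from (2) by means of (1) gives
$$2\varphi(t)=\frac{h(t)h'(y)-h'(t)h(y)}{t-y}-h(t)h(y).\tag{19}$$
The function $\rho^2$ is $2\sqrt\nu$-Lipschitz, and $R^3\ge\sqrt\nu$. Hence $|\rho^2-R^2|\le R^2/2$ on
$$V=\{t:|t-y|<1/(4R)\}.$$
The numerator in (19) vanishes at $t=y$, and by (13) its derivative is bounded by $CR$ on $V$. Consequently
$$|\varphi|\le CR\ \text{ on }V,\qquad\int_V|\varphi|\le C.\tag{20}$$

*Step 4: the kernel away from the diagonal.* On $\mathbb R\setminus V$ define
$$A_1=\frac{R^{1/2}}{\rho^{3/2}|t-y|},\qquad A_2=\frac1{(R\rho)^{1/2}|t-y|},\qquad A_3=\frac1{R^{1/2}\rho^{3/2}},$$
and $A=A_1+A_2+A_3$. On $J'=J\setminus V$ we have $\varphi=\rho\operatorname{Re}(\gamma e^{i\zeta})$ with
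$$2\gamma=\frac{h'(y)B_0}{\rho^{3/2}(t-y)}-\frac{h(y)B_1}{\rho^{1/2}(t-y)}-\frac{h(y)B_0}{\rho^{3/2}}.$$
By Proposition A.1, this has the form required in Step 1 with amplitudes $A_1,A_2,A_3$.

If $\rho(t)\notin[R/2,2R]$, the Lipschitz bound gives $|t-y|\ge3\max(R,\rho)^2/(8\sqrt\nu)$. We also have
$$A_1+A_2=\frac{R^2+R\rho}{(R\rho)^{3/2}|t-y|},\qquad A_3=\frac R{(R\rho)^{3/2}}.$$
It follows that on all of $\mathbb R\setminus V$,
$$A(t)\le C\,\frac{\mathbf 1\{R/2\le\rho(t)\le2R\}}{R|t-y|}+C\,\frac{\sqrt\nu}{(R\rho(t))^{3/2}}.\tag{21}$$
The first term is bounded, and its fourth power has $\rho\,dt$-integral at most $CR^{-3}\int_{\mathbb R\setminus V}|t-y|^{-4}dt\le C$. The second term is at most $CA_0$. In view of (18), the first two terms of (17) are bounded.

Finally, $\rho=\kappa$ off $J$. So (19) and (13) give $\int_{U\setminus J}|\varphi|\le C\sup_UA$ for every interval $U$ disjoint from $V$. With (20), this bounds the last term of (17) and proves admissibility. With (16), it also gives
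$$\Big|\int_UK_N(t,y)\,dt\Big|\le C\sup_UA\qquad\text{for every interval }U\text{ disjoint from }V.\tag{22}$$
∎

### A.3. Pointwise Bounds

**Proposition A.3.** *The inequalities (6) and (7) hold.*

*Proof.* Admissible functions are bounded, which gives the first inequalities in (6) and (7). The interval $[-\sqrt k,\sqrt k]$ lies in $J$, and $\rho\ge\sqrt k$ on it. Hence (16), applied as in Step 2, gives the second inequality in (6).

Now let $|y|\le\sqrt N$. Letting $x\to\infty$ in (3) gives
$$G_N(\infty,y)=-c_N\big[I_{N+1}(\infty)I_N(y)+I_N(\infty)I_{N+1}(y)\big].$$
By (6), $|G_N(\infty,y)-G_N(\infty,0)|\le CN^{-1/2}$. Since $\phi$ is a multiple of $h_0$, we have $\int G_N(\infty,t)\phi(t)\,dt=1$. The function $G_N$ is bounded, and $\phi$ puts mass at most $N^{-1/2}$ outside $[-\sqrt N,\sqrt N]$. These facts imply
$$|G_N(\infty,y)-1|\le CN^{-1/2}.\tag{23}$$

In the notation of Step 3 we have $R\ge\sqrt N$, so the last term of (21) is at most $CN^{-1/2}$. If $x\in V$, the second inequality in (7) follows from boundedness. If $x$ lies to the left of $V$, apply (21) and (22) with $U=(-\infty,x]$. If $x$ lies to the right of $V$, apply them with $U=[x,\infty)$ and use (23). ∎

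## Appendix B: Entropy and Maximal Inequalities

Say that a class of functions has *property (E)* if its members are bounded by $C$ and, for every finitely supported probability measure $Q$ and every $\varepsilon\in(0,1]$, it has an $\varepsilon$-net in $L_2(Q)$ with at most $e^{C/\varepsilon}$ elements. Up to a change of constant, (E) is preserved by sums and products of a bounded number of classes, and by bounded scalar multiples.

We use two standard facts.

* A ball in the BV norm has property (E) [15, Theorem 2.7.5].
* Let $[s]=\min(\max(s,0),1)$. The class $\{y\mapsto[ay+b]:a,b\in\mathbb R\}$ is VC-subgraph, and so has $\varepsilon$-nets in $L_2(Q)$ of size $(C/\varepsilon)^C$ [15, Theorem 2.6.7 and Lemmas 2.6.15, 2.6.18].

**Proposition B.1.** *The following classes have property (E):*
$$\mathcal G=\{y\mapsto G_N(x,ay+b):N\ge1,\ x,b\in\mathbb R,\ a>0\},\qquad\mathcal G^*=\{(N,y)\mapsto G_N(x,y):x\in\mathbb R\}.$$

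*Proof.* By (3), (6) and Proposition A.2, $G_N(x,\cdot)$ is a linear combination of three admissible functions with bounded coefficients. For $\mathcal G$ it therefore suffices to treat all functions $g(ay+b)$ with $g$ admissible.

Fix $\varepsilon$ and put $M=C\varepsilon^{-4}$. An admissible $g$ is uniformly within $\varepsilon$ of
$$g_\varepsilon=v+\sum_U\operatorname{Re}(\beta\mathbf 1_Ue^{i\zeta}),\tag{24}$$
where there are at most $C$ intervals $U\subset J$, each with $\int_U\rho\le M$. Single points can be absorbed into $v$, so let $U$ have endpoints $t_0<t_1$. The function
$$P(s)=(t_1-t_0)^2\rho\big(t_0+(t_1-t_0)s\big)^2,\qquad0\le s\le1,$$
is a quadratic polynomial. Its square root is nonnegative and concave, with integral at most $M$. Hence $0\le P\le4M^2$. On $U$,
$$e^{i\zeta(t)}=e^{i\zeta(t_0)}E_P\Big(\frac{t-t_0}{t_1-t_0}\Big),\qquad\text{where }E_P(s)=\exp\Big(i\int_0^{[s]}\sqrt P\Big).$$

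The polynomials of degree at most two with values in $[0,4M^2]$ on $[0,1]$ have a uniform $\varepsilon^2$-net of size $(CM^2/\varepsilon^2)^3$. Replacing $P$ by a point of this net changes $E_P$ by at most $\varepsilon$. Also, $E_P(s)$ is a $2M$-Lipschitz function of $[s]$. By the second standard fact, the functions $y\mapsto E_P(a'y+b')$, over all such $P$ and all $a',b'$, have a $3\varepsilon$-net in $L_2(Q)$ of size $(C/\varepsilon)^C$.

The remaining factors $v$ and $\beta\mathbf 1_Ue^{i\zeta(t_0)}$ stay in a fixed BV ball under affine changes of variable. Combining the nets for the boundedly many factors in (24) gives a $C\varepsilon$-net of size $e^{C/\varepsilon}$. Rescaling $\varepsilon$ proves (E) for $\mathcal G$.

For $\mathcal G^*$, let $g_{N,y}$ be the approximation (24) to $G_N(\cdot,y)$. It is bounded by $C$ and has total variation at most $C\varepsilon^{-4}$. Suppose $x_1<\dots<x_m$ index functions of $\mathcal G^*$ that are $3\varepsilon$-separated in $L_2(Q)$. Then
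$$(m-1)\varepsilon^2\le\int\sum_{j<m}|g_{N,y}(x_{j+1})-g_{N,y}(x_j)|^2\,dQ(N,y)\le C\varepsilon^{-4}.$$
Thus $m\le C\varepsilon^{-6}$, which implies (E). ∎

The next proposition is standard. In our applications the suprema reduce to countable ones, by continuity in $\theta$ and right continuity in $x$.

**Proposition B.2.** *Let $Y_1,\dots,Y_n$ be independent and let $\mathcal H$ be a countable class with property (E). Put $W^2=\sum_iw_i^2$ and*
$$S=\sup_{g\in\mathcal H}\Big|\sum_iw_i\big(g(Y_i)-Eg(Y_i)\big)\Big|.$$
*Then $ES^2\le CW^2$ and $\Pr(S>tW)\le Ce^{-ct^2}$ for $t>0$. If $w_i=1/n$ and $\delta^2=\sup_gn^{-1}\sum_iEg(Y_i)^2$, then*
$$nES^2\le C(\delta+n^{-1/4}).$$

*Proof.* Assume $W>0$. Let $Q$ put mass $w_i^2/W^2$ at $Y_i$, and let $\hat\delta=\sup_g\|g\|_{L_2(Q)}$. Symmetrisation and the entropy bound for sub-Gaussian processes [15, Lemma 2.3.6 and Corollary 2.2.5], applied to $\mathcal H\cup\{0\}$, give
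$$ES^2\le CW^2E\Big(\int_0^{\hat\delta}\varepsilon^{-1/2}d\varepsilon\Big)^2\le CW^2E\hat\delta.\tag{25}$$
Since $\hat\delta\le C$, the first bound follows.

Changing $Y_i$ changes $S$ by at most $C|w_i|$. The bounded differences inequality [7] gives $\Pr(S>ES+tW)\le e^{-ct^2}$, and hence the second bound.

When $w_i=1/n$, apply the first bound to $\{g^2:g\in\mathcal H\}$. This gives $E\hat\delta^2\le\delta^2+Cn^{-1/2}$, and substitution in (25) proves the last claim. ∎

## Appendix C: Second Order Limits

Put $\ell=\sqrt{2N}$ and $\Delta_{a,b}=\Delta_b-\Delta_a$ for $a<b$. Then $-\Delta_{a,b}$ is the orthogonal projection of $\mathbf 1_{(a,b]}$ onto the closed span of $\{h_k:k>N\}$.

**Proposition C.1.** *Fix $a<b$ and let $N\to\infty$.*

*(a) If $\psi$ is bounded and continuous and $M>|a|$, then*
$$\ell\int_{-M}^M\psi\Delta_a^2\to\frac{\psi(a)}\pi,\qquad\ell\int_{\mathbb R}\psi\Delta_{a,b}^2\to\frac{\psi(a)+\psi(b)}\pi.$$

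*(b) If $\psi$ is absolutely continuous on $[a,b]$ and $\psi(a)=0$, then*
$$\ell\int_a^b\psi\Delta_{a,b}\to-\frac{\psi(b)}\pi,\qquad\ell\int_a^b\psi\Delta_b\to-\frac{\psi(b)}\pi.$$

*Proof.* (a) By Proposition A.1, the numerator in (19) equals $\frac2\pi\sin(\zeta(t)-\zeta(y))+o(1)$, uniformly on compact sets. This yields the classical sine kernel limit
$$\ell^{-1}K_N(a+s/\ell,\,a+u/\ell)\to\frac{\sin(s-u)}{\pi(s-u)}\qquad(s\ne u).$$
The convergence is bounded, because $K_N(t,y)^2\le K_N(t,t)K_N(y,y)\le CN$ by (20).

Integrate over $s\in[-z,0]$. By (7), the omitted part $G_N(a-z/\ell,a+u/\ell)$ has absolute value at most $C/z+CN^{-1/2}$ when $z>2|u|$. Letting $N\to\infty$ and then $z\to\infty$, we obtain
$$\Delta_a(a+u/\ell)\to\Gamma(u):=\int_u^\infty\frac{\sin s}{\pi s}\,ds-\mathbf 1\{u\le0\}.$$
The distributional derivative of $\Gamma$ has Fourier transform $\mathbf 1\{|\xi|>1\}$. By Plancherel's theorem,
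$$\int\Gamma^2=\frac1{2\pi}\int_{|\xi|>1}\xi^{-2}d\xi=\frac1\pi.$$
On $[-M,M]$, for large $N$, (7) gives $|\Delta_a(y)|\le C_M/(1+\ell|y-a|)$. The first limit follows by dominated convergence.

For the second limit take $M>2\max(|a|,|b|)$. The same bound gives $\int_{-M}^M|\Delta_a\Delta_b|=O(N^{-1}\log N)$, so the integral over $[-M,M]$ has the stated limit. For $|y|>M$ we have $\Delta_{a,b}(y)=\int_a^bK_N(t,y)\,dt$. By (2), (6) and the second mean value theorem, for large $N$,
$$|\Delta_{a,b}(y)|\le CN^{-1/4}M^{-1}\big(|h_N(y)|+|h_{N+1}(y)|\big).$$
Hence $\ell\int_{|y|>M}\Delta_{a,b}^2\le CM^{-2}$. Let $M\to\infty$.

(b) For $a<s<b$, the projection property and polarisation give
$$\int_s^b\Delta_{a,b}=-\int_{\mathbb R}\Delta_{s,b}\Delta_{a,b}=-\tfrac12\big(\|\Delta_{s,b}\|_2^2+\|\Delta_{a,b}\|_2^2-\|\Delta_{a,s}\|_2^2\big).$$
By (a) with $\psi=1$, we get $\ell\int_s^b\Delta_{a,b}\to-1/\pi$. By Parseval's identity and (6), each squared norm is at most $C\sum_{k>N}k^{-3/2}\le C/\ell$ for large $N$, uniformly in $s$. Dominated convergence gives
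$$\ell\int_a^b\psi\Delta_{a,b}=\int_a^b\psi'(s)\Big(\ell\int_s^b\Delta_{a,b}\Big)ds\to-\frac{\psi(b)}\pi.$$

For the last limit, extend $\psi$ by zero to $[a-1,b]$. On $[a,b]$ we have $\Delta_b=\Delta_{a-1,b}+G_N(a-1,\cdot)$, and the limit just proved handles the first term. By (2), the second term equals $h_Nm_{N+1}-h_{N+1}m_N$, where
$$m_j(y)=c_N\int_{-\infty}^{a-1}\frac{h_j(t)}{t-y}\,dt.$$
Split this integral, and its derivative in $y$, at $t=-\sqrt N$. The second mean value theorem and the two bounds in (6) show that $m_j$ and $m_j'$ are $O(N^{-1/4})$ uniformly on $[a,b]$, for $j=N,N+1$. Thus $\psi m_j$ has BV norm $O(N^{-1/4})$ on $[a,b]$. Integrating by parts and using (6) once more gives
$$\int_a^b\psi(y)\,G_N(a-1,y)\,dy=O(N^{-1})=o(1/\ell).$$
∎
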